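\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SR}{\mathcal{S}^{rat}_{\mathbb R}(\Sigma)}
\newcommand{\SQ}{\mathcal{S}^{rat}_{\mathbb Q}(\Sigma)}
\newcommand{\res}{\mathit{res}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\fact}{\mathit{fact}}

\begin{document}

\title{Identifying rational stochastic languages:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A rational stochastic language is a probability distribution on words
computed by a multiplicity automaton, whose weights may be negative.
Denis, Esposito and Habrard showed that, from $k$ independent examples,
their algorithm DEES eventually finds the states of the canonical
automaton of such a language and estimates its parameters within
$O(k^{-1/3})$. Over $\mathbb Q$, rounding then identifies the automaton
exactly. We give a short, self-contained proof. Each linear system
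examined by DEES is compared with a single vector, the coordinates of a
residual in the full basis of the target. One subtraction then yields
both the states and the rate. The only probabilistic tools are
Hoeffding's inequality and the Borel--Cantelli lemma. We also shorten
the proof that the intermediate hypotheses converge absolutely, and we
bound their $\ell^1$ error by $O(k^{-1/3})$.
\end{abstract}

\section{Introduction}

A learner in probabilistic grammatical inference receives words drawn
independently from an unknown distribution $P$ and looks for a finite
description of $P$. Multiplicity automata (MA) offer such descriptions.
The distributions they compute with weights in a field $K$ form the
class $\mathcal S^{rat}_K(\Sigma)$ of \emph{rational stochastic
languages}, which is larger than the class computed by probabilistic
automata~\cite{DE04,DE06}. Every such language has a canonical MA, its
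\emph{prefixial reduced representation}. The main result of Denis,
Esposito and Habrard~\cite[Theorems 1 and 2]{DEH06} is that a
polynomial time algorithm, DEES, recovers this MA with probability one:
up to an error $O(k^{-1/3})$ on the parameters when $K=\mathbb R$, and
exactly, after rounding, when $K=\mathbb Q$. The hypotheses of DEES
were studied further in~\cite{HDE06}, and identification was extended
to trees in~\cite{DH07}. The later spectral
methods~\cite{HKZ09,BDR09,DGH14} also rest on perturbing a matrix of
frequencies, but they compute another representation and, in their
basic form, take the rank as an input. We know of no earlier
simplification of the proof in~\cite{DEH06}.

DEES creates a state whenever a certain system of linear inequalities
has no solution. The original analysis starts from a
Vapnik--Chervonenkis bound and continues with three separate almost
sure arguments. The first shows, by normalizing hypothetical solutions
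and extracting a convergent subsequence, that independent residuals
give an unsolvable system. The second shows, by sampling from each
residual, that dependent residuals give a solvable one. The third uses
an invertible minor to show that the solutions are then accurate.

We keep the idea of an invertible minor, but we take one minor for the
whole basis of the target, including the states that DEES has not yet
found. In this basis \emph{every} residual has a coordinate vector, so
the dependent and independent cases obey the same estimate: any
solution is close to that vector. If the residual is a new basis
element, one of its coordinates is $1$ where a solution would have $0$,
so there is no solution. The compactness argument disappears.
Probability is used only once, to estimate prefix frequencies, and this
needs no Vapnik--Chervonenkis theory because the sets $w\Sigma^*$ are
intervals of the dictionary order. The algorithm, its tolerance and its
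rounding rule are those of~\cite{DEH06}, and no result of that paper is
assumed.

Section~\ref{sec:prelim} fixes the notation and constructs the
canonical automaton. Section~\ref{sec:id} proves the identification
theorems. Section~\ref{sec:learn}, which is not needed for them, treats
the hypotheses produced along the way.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Words and stochastic languages.}
Let $\Sigma$ be a finite alphabet, $\varepsilon$ the empty word and $<$
the length-lexicographic order on $\Sigma^*$. A set of words is
\emph{prefixial} if it contains the prefixes of its elements. A
\emph{series} is a map $r:\Sigma^*\to\mathbb R$, and we write
$r(L)=\sum_{w\in L}r(w)$ when this sum converges absolutely. A
\emph{stochastic language} is a nonnegative series $P$ with
$P(\Sigma^*)=1$. Put $\res(P)=\{u:P(u\Sigma^*)>0\}$. For $u\in\res(P)$,
the \emph{residual} $u^{-1}P$ is the stochastic language
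$w\mapsto P(uw)/P(u\Sigma^*)$.

A \emph{sample} $S$ is a finite sequence of words. We write $P_S$ for
its empirical distribution, and $\pref(S)$ and $\fact(S)$ for the sets
of prefixes and factors of its words. A \emph{complete presentation} of
$P$ is an infinite sequence of independent words of law $P$, and $S_k$
denotes its first $k$ terms. We use Hoeffding's inequality~\cite{H63}
in the following form: the frequency of an event in $k$ independent
trials differs from its probability by more than $\delta$ with
probability at most $2e^{-2k\delta^2}$.

\paragraph{Automata.}
An MA $B=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ over
$K\in\{\mathbb Q,\mathbb R\}$ has a finite set of states $Q$ and
\emph{parameters} $\iota(q),\varphi(q,x,q'),\tau(q)\in K$, for
$q,q'\in Q$ and $x\in\Sigma$. Its \emph{support} is the
nondeterministic automaton given by the nonzero parameters. Let $B_x$
be the matrix $(\varphi(q,x,q'))_{q,q'}$ and let
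$B_{x_1\cdots x_n}=B_{x_1}\cdots B_{x_n}$. Viewing $\iota$ as a row and
$\tau$ as a column, define $r_B(w)=\iota B_w\tau$ and
$r_{B,q}(w)=(B_w\tau)(q)$. The class $\mathcal S^{rat}_K(\Sigma)$
consists of the stochastic languages $r_B$ with $B$ over $K$. We call
$B$ a \emph{reduced representation} of $P$ if $r_B=P$ and the $r_{B,q}$
are linearly independent stochastic languages.

\paragraph{The prefixial reduced representation.}
Let $P=r_B\in\SR$. Its residuals are linear combinations of the
$r_{B,q}$, so they span a space of finite dimension. Let $Q_P$ be the
set of $u\in\res(P)$ whose residual is not a linear combination of
residuals of smaller words. Then $(u^{-1}P)_{u\in Q_P}$ is a basis of
that space, the smallest one for $<$. For \emph{every} $v\in\res(P)$,
let $\alpha_v\in\mathbb R^{Q_P}$ be the coordinate vector of $v^{-1}P$
in this basis. By construction,
\begin{equation}\label{eq:coord}
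\begin{array}{ll}
\alpha_v(v)=1 &\quad\text{if } v\in Q_P,\\
\alpha_v \text{ vanishes outside } \{u\in Q_P:u<v\}
 &\quad\text{if } v\notin Q_P.
\end{array}
\end{equation}
The set $Q_P$ contains $\varepsilon$. It is prefixial, because a
relation $P(u\,\cdot)=\sum_{t<u}c_tP(t\,\cdot)$ implies
$P(ux\,\cdot)=\sum_{t<u}c_tP(tx\,\cdot)$, and $tx<ux$ when $t<u$.

The \emph{prefixial reduced representation} $A$ of $P$ has state set
$Q_P$, its vector $\iota$ is the indicator of $\varepsilon$, and
\[
\tau(u)=u^{-1}P(\varepsilon),\qquad
\varphi(u,x,t)=u^{-1}P(x\Sigma^*)\,\alpha_{ux}(t),
\]
with $\varphi(u,x,t)=0$ if $ux\notin\res(P)$. Since
$u^{-1}P(xw)=\sum_t\varphi(u,x,t)\,t^{-1}P(w)$, induction on the length
of words gives $r_{A,u}=u^{-1}P$. Thus $A$ is a reduced representation
of $P$.

\section{Identifying the target in the limit}\label{sec:id}

For $u\in\res(P)$ and $u\in\pref(S)$ respectively, put
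\[
h_u(w)=\frac{P(uw\Sigma^*)}{P(u\Sigma^*)},\qquad
\hat h_u(w)=\frac{P_S(uw\Sigma^*)}{P_S(u\Sigma^*)}.
\]
Given $Q\subseteq\pref(S)$, $v\in\pref(S)$ and $\eta>0$, the system
$I(Q,v,S,\eta)$ in the unknown $y\in\mathbb R^Q$ is
\[
\Bigl|\hat h_v(w)-\sum_{u\in Q}y(u)\hat h_u(w)\Bigr|\le\eta
\quad\text{for all } w\in\fact(S),\qquad \sum_{u\in Q}y(u)=1.
\]
Here is DEES; parameters that are never assigned are
$0$.\footnote{The last line is as in~\cite{HDE06}. The arXiv version
of~\cite{DEH06} has a misprint there, omitting the denominator of
$\hat h_u(x)$.}

\medskip\hrule
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Input:} a sample $S$.\quad
\textbf{Output:} an MA $\langle\Sigma,Q,\varphi,\iota,\tau\rangle$.\\
$Q\leftarrow\{\varepsilon\}$;\ $\iota(\varepsilon)\leftarrow1$;\
$\tau(\varepsilon)\leftarrow P_S(\varepsilon)$;\
$F\leftarrow\Sigma\cap\pref(S)$\\
\textbf{while} $F\neq\emptyset$\\
\>remove from $F$ its least word $v=ux$, where $x\in\Sigma$\\
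\>\textbf{if} $I(Q,v,S,|S|^{-1/3})$ has no solution\\
\>\>add $v$ to $Q$ and $v\Sigma\cap\pref(S)$ to $F$\\
\>\>$\tau(v)\leftarrow v^{-1}P_S(\varepsilon)$;\
$\varphi(u,x,v)\leftarrow\hat h_u(x)$\\
\>\textbf{else}\\
\>\>pick a solution $y$;\
$\varphi(u,x,t)\leftarrow\hat h_u(x)\,y(t)$ for all $t\in Q$
\end{tabbing}
\hrule\medskip

The running time is polynomial: each word of $\pref(S)$ is examined at
most once, by a linear program of polynomial size (minimize $\eta$ and
compare $\eta^3$ with $1/|S|$). Call a solution \emph{minimal} if its
set of nonzero coordinates is minimal for inclusion among all
solutions. One is found with $|Q|$ more linear programs: for each $u$
in turn, add the constraint $y(u)=0$ if the system remains solvable.

The next lemma contains all the probability we need. Its proof is the
classical grid argument for the Glivenko--Cantelli theorem, applied to
the coding of words by intervals familiar from arithmetic coding.

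\begin{lemma}\label{lem:freq}
Let $P$ be any stochastic language. With probability one, for all large
$k$ and all $w\in\Sigma^*$,
$|P_{S_k}(w\Sigma^*)-P(w\Sigma^*)|\le4k^{-2/5}$.
\end{lemma}

\begin{proof}
In the dictionary order $\prec$, the set $w\Sigma^*$ is an interval
with least element $w$. Let $\ell(w)=P(\{z:z\prec w\})$. The intervals
$J_z=[\ell(z),\ell(z)+P(z))$ are disjoint subsets of $[0,1)$ of total
length $1$. So we may generate the presentation from independent
uniform points $U_i\in[0,1)$, the $i$th word being the $z$ with
$U_i\in J_z$. This word begins with $w$ exactly when
$\ell(w)\le U_i<\ell(w)+P(w\Sigma^*)$. If $G_k(t)$ is the fraction of
$U_1,\dots,U_k$ lying in $[0,t)$, we thus have
\[
P_{S_k}(w\Sigma^*)=G_k\bigl(\ell(w)+P(w\Sigma^*)\bigr)-G_k(\ell(w)).
\]
By Hoeffding's inequality, $|G_k(j/k)-j/k|\le k^{-2/5}$ for
$j=1,\dots,k$, except with probability at most $2k\exp(-2k^{1/5})$.
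These probabilities are summable, so by the Borel--Cantelli lemma
almost surely only finitely many $k$ are exceptional. For the others,
monotonicity gives $|G_k(t)-t|\le k^{-2/5}+1/k\le2k^{-2/5}$ on all of
$[0,1]$. \qed
\end{proof}

\begin{theorem}\label{th:real}
Let $A$ be the prefixial reduced representation of $P\in\SR$, and let
$A_k$ be the output of DEES on $S_k$. There is a constant $C$,
depending only on $P$, such that with probability one the following
hold for all large $k$.
\begin{enumerate}
\item Whichever solutions are picked, $A_k$ has the same states as $A$,
and each of its parameters is within $Ck^{-1/3}$ of the corresponding
parameter of $A$.
\item If minimal solutions are picked, $A_k$ has the same support as
$A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing $v^{-1}P=\sum_u\alpha_v(u)\,u^{-1}P$ over $w\Sigma^*$, and in
particular over $\Sigma^*$, gives
\begin{equation}\label{eq:exact}
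h_v=\sum_{u\in Q_P}\alpha_v(u)h_u,\qquad \sum_{u\in Q_P}\alpha_v(u)=1.
\end{equation}
The functions $h_u$, $u\in Q_P$, are linearly independent, since
$u^{-1}P(w)=h_u(w)-\sum_{x\in\Sigma}h_u(wx)$. So we can fix a set $W$
of $|Q_P|$ words for which $H=(h_u(w))_{u\in Q_P,\,w\in W}$ is
invertible. Let $c=2\|H^{-1}\|$, in the operator norm for row vectors
with the maximum norm. Let
$V=(\{\varepsilon\}\cup Q_P\Sigma)\cap\res(P)$. This finite set
contains $Q_P$, because $Q_P$ is prefixial.

Almost surely, the presentation satisfies Lemma~\ref{lem:freq} and
contains only words of positive probability. Fix such a presentation,
take $k$ large, and put $S=S_k$ and $\eta=k^{-1/3}$. The finitely many
denominators $P(v\Sigma^*)$, $v\in V$, are positive. Hence
$V\subseteq\pref(S)\subseteq\res(P)$ and
\begin{equation}\label{eq:close}
\max_{v\in V}\,\sup_w|\hat h_v(w)-h_v(w)|=O(k^{-2/5})=o(\eta).
\end{equation}
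With (\ref{eq:exact}), this gives
\begin{equation}\label{eq:true}
\Bigl|\hat h_v(w)-\sum_{u\in Q_P}\alpha_v(u)\hat h_u(w)\Bigr|\le\eta
\qquad(v\in V,\ w\in\Sigma^*).
\end{equation}
It also shows that $\hat H=(\hat h_u(w))_{u\in Q_P,\,w\in W}$ tends to
$H$, so that $\hat H$ is invertible and $\|\hat H^{-1}\|\le c$. In
particular no column of $\hat H$ is zero, whence $W\subseteq\fact(S)$.

Now let $v\in V\setminus\{\varepsilon\}$ and $Q=\{u\in Q_P:u<v\}$. Let
$y$ be any solution of $I(Q,v,S,\eta)$, extended by zero to $Q_P$.
Comparing its inequalities for $w\in W$ with (\ref{eq:true}), we get
$\|(y-\alpha_v)\hat H\|_\infty\le2\eta$, and therefore
\begin{equation}\label{eq:key}
\|y-\alpha_v\|_\infty\le2c\eta<1.
\end{equation}

\emph{States.} We use (\ref{eq:coord}). If $v\in Q_P$, there is no
solution, since $y(v)=0$ and $\alpha_v(v)=1$ would contradict
(\ref{eq:key}). If $v\notin Q_P$, then $\alpha_v$ vanishes outside $Q$
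and is a solution, by (\ref{eq:exact}) and (\ref{eq:true}). By
induction, DEES examines exactly the words of
$V\setminus\{\varepsilon\}$, in increasing order, and keeps those of
$Q_P$. Indeed, if it has done so for the words below $v$, its current
state set is $Q$, and $F=\{t\in Q\Sigma\cap\res(P):t\ge v\}$ has least
element $v$.

\emph{Parameters.} The initial weights are exact. The terminal weight
of $u$ is $1-\sum_x\hat h_u(x)$ in $A_k$ and $1-\sum_xh_u(x)$ in $A$.
If $ux\notin\res(P)$, then $\varphi(u,x,t)=0$ in both automata.
Otherwise this weight is $\hat h_u(x)y(t)$ in $A_k$ and
$h_u(x)\alpha_{ux}(t)$ in $A$, where $y$ is the solution picked, or
$y=\alpha_{ux}$ if $ux\in Q_P$. The first assertion follows from
(\ref{eq:close}) and (\ref{eq:key}).

\emph{Support.} By the first assertion, the nonzero parameters of $A$
are nonzero in $A_k$ for large $k$. A zero terminal weight stays zero,
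as $P(u)=0$ implies $P_S(u)=0$. Finally, let $v\in V\setminus Q_P$. For
large $k$, (\ref{eq:key}) makes every solution nonzero wherever
$\alpha_v$ is. As $\alpha_v$ is itself a solution, a minimal solution
has the same zeros as $\alpha_v$. \qed
\end{proof}

\begin{remark}
Equality of supports is stated in~\cite[Theorem 1]{DEH06} with no rule
for picking solutions, and the proof given there establishes equality
of the state sets. Some rule is necessary. Take $P(a)=P(b)=1/2$, so
that $Q_P=\{\varepsilon,a\}$. Once both words have been drawn,
$\hat h_a=\hat h_b$, and $y=(\eta,1-\eta)$ solves $I(Q_P,b,S,\eta)$.
This choice puts on the state $\varepsilon$ a loop that $A$ does not
have. The rest of this paper uses only the first assertion, and holds
for arbitrary choices.
\end{remark}

To identify the target exactly, form $\overline A_k$ by replacing each
parameter $\theta_k$ of $A_k$ with a fraction $p/q$, $q\ge1$, such that
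\begin{equation}\label{eq:round}
|\theta_k-p/q|\le k^{-1/4}\le1/q^2,
\end{equation}
whenever there is one. This is the rule of~\cite{DEH06}; see
also~\cite{DE04}. Continued fractions are not needed, since we can try
every $q\le k^{1/8}$.

\begin{theorem}\label{th:rat}
Let $A$ be the prefixial reduced representation of $P\in\SQ$. With
probability one, $\overline A_k=A$ for all large $k$.
\end{theorem}

\begin{proof}
We first check that the parameters of $A$ are rational. Write $P=r_B$
with $B$ over $\mathbb Q$, and let $M=\sum_xB_x$. For a word $u$,
consider the formal series
\[
g(z)=\sum_{n\ge0}P(u\Sigma^n)z^n=\iota_BB_u(\mathrm{Id}-zM)^{-1}\tau_B .
\]
By Cramer's rule, $Dg=N$ for some coprime $D,N\in\mathbb Q[z]$. As $g$
converges absolutely at $1$, we have $D(1)g(1)=N(1)$, and coprimality
forces $D(1)\ne0$. So $P(u\Sigma^*)=g(1)\in\mathbb Q$. Hence the
$h_v(w)$ are rational, and so are the vectors
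$\alpha_v=(h_v(w))_{w\in W}H^{-1}$ and the parameters of $A$.

Let $a/b$, with $b\ge1$, be a parameter of $A$, and let $\theta_k$ be
its estimate. By Theorem~\ref{th:real}, $a/b$ satisfies
(\ref{eq:round}) for large $k$. A solution $p/q\ne a/b$ would give
\[
\frac{k^{-1/8}}{b}\le\frac1{bq}\le\Bigl|\frac pq-\frac ab\Bigr|
\le2k^{-1/4},
\]
which is impossible once $k>(2b)^8$. \qed
\end{proof}

\section{Learning from the intermediate hypotheses}\label{sec:learn}

The series $r_{A_k}$ may take negative values. It is shown
in~\cite[Theorem 3]{DEH06} that an MA close to a reduced representation
nevertheless computes an absolutely convergent series. We keep from
that proof the idea of cutting words into blocks. The preparatory study
of convex sets and spectral radii is replaced by one comparison of
norms. For absolute convergence of general rational series,
see~\cite{BD11}.

In this section, $\|\cdot\|_1$ is the sum of the absolute values of the
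entries of a vector, a matrix or a series. Put
$s_n(B)=\sum_{u\in\Sigma^n}\|B_u\|_1$. This is a continuous function of
the transition weights, and $s_{m+n}(B)\le s_m(B)s_n(B)$. Call $B$
\emph{normalized} if $\iota_B\mathbf 1=1$ and
$\tau_B+\sum_xB_x\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the column
of ones.

\begin{theorem}\label{th:stable}
Let $A$ be a reduced representation of $P\in\SR$. Then
$s_n(A)=O(\rho_A^n)$ for some $\rho_A\in(0,1)$. For any such $\rho_A$
and any $\rho>\rho_A$, there are $C,\delta>0$ such that every MA $B$ on
the same states, with transition weights within $\delta$ of those of
$A$, has the following properties.
\begin{enumerate}
\item $s_n(B)\le C\rho^n$ for all $n$, and $r_B$ and the $r_{B,q}$
converge absolutely.
\item If $B$ is normalized, then $r_B(\Sigma^*)=r_{B,q}(\Sigma^*)=1$
for every state $q$.
\end{enumerate}
Moreover, $\|r_B-P\|_1=O(d)$ as the largest difference $d$ between
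corresponding parameters of $A$ and $B$ tends to $0$.
\end{theorem}

\begin{proof}
By independence, $y\mapsto\|\sum_qy(q)r_{A,q}\|_1$ is a norm on
$\mathbb R^Q$. So there is $R$ with
$\|y\|_1\le R\,\|\sum_qy(q)r_{A,q}\|_1$ for all $y$. When $y$ is row
$q$ of $A_u$, the series on the right is $w\mapsto r_{A,q}(uw)$.
Summing over $q$ and $u\in\Sigma^n$, we obtain
\[
s_n(A)\le R\sum_qr_{A,q}(\Sigma^n\Sigma^*)\longrightarrow0 .
\]

Suppose that $s_m(A)<\rho^m$ for some $m\ge1$ and $\rho>0$. For $B$ in
a small neighborhood of $A$, we still have $s_m(B)<\rho^m$, and
$s_0(B),\dots,s_{m-1}(B)$ are bounded. Hence
$s_{im+j}(B)\le\rho^{im}s_j(B)\le C\rho^{im+j}$ for $i\ge0$ and
$0\le j<m$. Since $s_m(A)<1$ for some $m$, this applies to some
$\rho<1$, which gives $\rho_A$. It also applies, with $m$ large, to any
$\rho>\rho_A$. We may assume $\rho<1$, and then
$\sum_w\|B_w\|_1\le C/(1-\rho)$ gives absolute convergence.

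If $B$ is normalized and $M=\sum_xB_x$, then
$\sum_{j<n}M^j\tau_B=\mathbf 1-M^n\mathbf 1$. This tends to
$\mathbf 1$, because $\|M^n\|_1\le s_n(B)$, and the second assertion
follows.

Finally, $B_w-A_w=\sum B_u(B_x-A_x)A_v$, where the sum runs over the
factorizations $w=uxv$ with $x\in\Sigma$. Therefore
\[
\sum_w\|B_w-A_w\|_1\le\Bigl(\frac C{1-\rho}\Bigr)^2
\sum_x\|B_x-A_x\|_1=O(d).
\]
Changing $\iota$ and $\tau$ contributes a further
$O(d)\sum_w\|A_w\|_1=O(d)$ to $\|r_B-P\|_1$. \qed
\end{proof}

The output of DEES is normalized, since each solution $y$ has sum $1$.
By Theorems~\ref{th:real} and~\ref{th:stable}, almost surely, for large
$k$ the series $r_{A_k}$ converges absolutely to $1$ and
$\|r_{A_k}-P\|_1=O(k^{-1/3})$.

A series $r$ converging absolutely to $1$ is turned in~\cite{DEH06}
into a stochastic language $p_r$, which can be described as follows.
Write $t^+=\max(t,0)$ and start from the empty word. At the word $u$,
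either stop or append a letter $x$, with probabilities proportional to
$r(u)^+$ and $r(ux\Sigma^*)^+$. Then $p_r(u)$ is the probability of
stopping at $u$.

\begin{proposition}
The series $p_r$ is a stochastic language, $p_r\le r^+$, and
$\|p_r-P\|_1\le\|r-P\|_1$ for every stochastic language $P$.
\end{proposition}

\begin{proof}
At any word $u$ that can be reached, the weights have total at least
$r(u\Sigma^*)>0$. By induction, each $u$ is reached with probability at
most $r(u\Sigma^*)^+$, and $p_r(u)\le r(u)^+$. Length $n$ is thus
reached with probability at most $\sum_{|w|\ge n}|r(w)|$, which tends
to $0$. So $p_r$ is stochastic. Since $P\ge0$, and since $p_r-P$ and
$r-P$ both have sum zero,
$\|p_r-P\|_1=2\|(p_r-P)^+\|_1\le2\|(r-P)^+\|_1=\|r-P\|_1$. \qed
\end{proof}

Hence $\|p_{r_{A_k}}-P\|_1=O(k^{-1/3})$ almost surely, which adds a
rate to the convergence stated in~\cite{DEH06,HDE06}.\footnote{A
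pointwise bound $p_r(u)\ge e^{r(N)/\|r\|_1}r(u)$, for $u$ outside the
set $N$ of discarded words, is also stated in~\cite{DEH06}. It plays no
part in identification and we do not claim it. It fails for
$r(\varepsilon)=1/2$, $r(a)=-1/2$, $r(aa)=1$, where
$p_r(aa)=1/2<e^{-1/4}$.}

\section{Conclusion}

The correctness of DEES comes down to two facts. Prefix frequencies
converge uniformly, and faster than the tolerance of the algorithm. And
every solution of a system it examines is close to the coordinate
vector of the residual in the full basis of the target. This vector is
a solution when no state should be created, and it rules out all
solutions when one should. The states, the rate $k^{-1/3}$ and the
strong identification of $\SQ$ in the limit all follow.

\end{document}
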